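# Replaying Recent Clicks Gives Near-Optimal Long-Run Personalized Diversification under Submodular Click Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Personalized diversification uses a user's behavior history to decide which topics a list should cover. In deployment, that history is short, contains only clicks, and was produced by the re-ranker's own lists. We determine how long it must be, up to logarithmic factors. We assume a fixed pool of $L$ items that can be clicked repeatedly. The user clicks at most once per request, with probabilities given by the marginal gains of a fixed, unknown monotone submodular function. Our rule, RECAP (<u>re</u>cent <u>c</u>licks <u>a</u>s <u>p</u>reference), needs no features, topic labels or training. It lists the distinct items among the last $D$ clicks, newest first, and occasionally shows one random item. We find the stationary law of this feedback loop in closed form. For lists of at most $K\ge2$ items and $D\ge 2K$, every user's long-run utility is at least $1-4K\ln(LD)/D$ times that of her best list, with no $1-1/e$ factor. For $L\ge256K$, every re-ranker that knows only the last $D$ clicks loses a fraction $\tilde\Omega(K/D)$ on some user. Finally, for fixed $\varepsilon\ge1/K$ and inverse-polynomial nonzero item values, a suitable $D=\tilde O(K/\varepsilon)$ gives ratio $1/2-O(\varepsilon)$ after polynomially many requests. This ratio becomes $1-O(\varepsilon)$ when utility is relevance plus coverage of disjoint categories.

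## I. INTRODUCTION

The re-ranking stage of a recommender system chooses a short list whose items compete for the user's attention. The right amount of diversity depends on the user. A listener with one interest is best served by several items on one topic, while a listener with many interests gains little from a second such item. Liu et al. [1] proposed to infer this preference from the behavior history. Their re-ranker, RAPID, reads a few recent positive interactions per topic and uses them to weight each candidate's marginal diversity.

Whether a short history can support near-optimal diversification has remained open. In [1], the history length is tuned experimentally. The accompanying theorem concerns a linear bandit that accumulates statistics over all requests, and its benchmark is scaled by a factor $\gamma\le1-1/e$.

There are reasons to expect a negative answer. The history omits the items that were shown and ignored. It also forms a feedback loop: an item that is not displayed cannot be clicked, and so disappears from the evidence. Such loops can reduce both diversity and utility [2].

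We show that the loop can itself carry out the optimization. Suppose the recently clicked items are displayed newest first. The item closest to leaving the history is then last, so it is clicked only when it offers something that the other items do not. A redundant item expires, while an item serving a separate interest is renewed. The main contributions, all for the single-click submodular model of Section III, are as follows:

- **An exact solution of the loop.** The history under RECAP has a product-form stationary law. The long-run utility is within a fraction $O(K\log(LD)/D)$ of each user's exact optimum, for any number of unknown, overlapping topics.
- **The necessary history length.** For $L\ge256K$, no re-ranker that sees only the last $D$ clicks improves this rate by more than logarithmic factors. By contrast, a history logged under a fixed non-personalized policy needs $\Omega(L/K)$ clicks even for a constant ratio.
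- **Guarantees after polynomially many requests.** For fixed $\varepsilon\ge1/K$, inverse-polynomial nonzero item values and a suitable $D$, RECAP reaches ratio $1/2-O(\varepsilon)$. It reaches $1-O(\varepsilon)$ for relevance plus coverage of disjoint categories, the topic structure of the App Store data in [1].

The results are theoretical, and we report no experiments.

## II. RELATED WORK

### A. Personalized Diversification

Existing methods derive a diversity propensity [3], a target genre distribution [4] or neural topic weights [1] from the history. Online methods learn diverse lists from clicks, either without item features [5] or with known topics [1], [6], [7]. These online methods keep statistics beyond the recent clicks, and their guarantees are relative to at most $1-1/e$ of the optimum. We are not aware of earlier bounds on the click-history length needed for diversification in closed loop.

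### B. Learning with Bounded Recall

Robbins [8] studied two-armed bandits that remember only the last few pulls and outcomes. His rule keeps an arm until a run of failures, and Smith and Pyke [9] improved it by using the window as a memory. Schneider and Vodrahalli [10] showed that a window of $D$ full reward vectors has optimal per-round regret of order $D^{-1/2}$. Our window contains neither failures nor displayed lists, and its entries interact.

### C. Recency Rules and Product Forms

The stationary law of move-to-front is classical when request probabilities do not depend on the order [11]. Order-independent queues [12] have a product form with service rates equal to marginal gains, but have no sliding window.

The closest idea comes from caching. Neglia et al. refresh a stored object with probability proportional to its marginal value. They obtain local optimality for similarity caches [13] and global optimality for cache networks [14]. Both results are limits under the characteristic-time and exponentialization approximations, and both policies compute the marginal value for each request. In RECAP the display order supplies that value, and the analysis is exact for finite $D$.

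## III. PROPOSED METHOD

### A. Problem Formulation

Let $\mathcal V$ be a pool of $L$ items, and let $2\le K\le L$. A *user* is a monotone submodular function $F$ on subsets of $\mathcal V$, with $F(\emptyset)=0$ and
$$0<F^*:=\max_{|S|\le K}F(S)\le1 .$$
We write $A+v$ and $A-v$ for adding and removing an item, $F(v)$ for $F(\{v\})$, and $F(v\mid A)=F(A+v)-F(A)$.

At request $t$, the re-ranker shows a list $S_t=(v_1,\dots,v_k)$ with $k\le K$. The user clicks at most one item, choosing $v_i$ with probability $F(v_i\mid\{v_1,\dots,v_{i-1}\})$, independently of the past. The probability of a click is therefore $F(S_t)$.

The *history* consists of the last $D$ clicked items, newest first, with repetitions. The initial history may be any $D$ items with $F(v)>0$. A *history policy* is a randomized map from histories to lists and has no other information about the user. Its utility is
$$U_n=\frac1n\sum_{t=1}^n\mathbb E\,F(S_t).$$

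**TABLE I: Notation.**

| Symbol | Meaning |
|---|---|
| $L,\ K,\ D$ | pool size, maximum list length, history length |
| $F,\ F^*$ | the user's utility and its optimum |
| $\delta=K/D$ | exploration probability |
| $\lambda_v,\ G$ | exploration click rate and adjusted utility, Eq. (3) |
| $x,\ S(x),\ x_{<a}$ | reduced history, its items, its items before position $a$ |
| $w,\ \pi$ | stationary weight and stationary law |

### B. Click Feedback

The model includes the attraction function of [1],
$$F(S)=\sum_{v\in S}\alpha(v)+\sum_{j}\theta_j\Big(1-\prod_{v\in S}(1-\tau_v^j)\Big), \tag{1}$$
with relevance $\alpha\ge0$, personal topic weights $\theta\ge0$ and topic coverage $\tau_v^j\in[0,1]$. We call (1) *categorical* if every $\tau_v$ is one-hot. The model also includes the cascade of [5], where each request has a random set of acceptable items and the first acceptable item is clicked.

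The dependent click model of [1] allows several clicks. An examined position $k$ is clicked with probability $\phi_k$, its marginal gain in (1), and the user then leaves with probability $\eta_k$. If the $\eta_k\in(0,1)$ are known, subsampling reduces this model to ours.

Choose $k\in\{1,\dots,K\}$ uniformly, and let $C$ be the set of clicked positions above $k$. If position $k$ was clicked, append its item to the history with probability $\prod_{i<K,\,i\notin C}(1-\eta_i)$. Summing over $C$ shows that the item is appended with probability $\phi_kK^{-1}\prod_{i<K}(1-\eta_i)$. This only rescales $F$.

Guarantees then transfer to the satisfaction $f(S)=1-\prod_k(1-\eta_k\phi_k)$. With $\phi_{\max}$ the largest attraction probability,
$$\frac{f(S)}{\max f}\ \ge\ \frac{\eta_{\min}}{\eta_{\max}}\,(1-\eta_{\max}\phi_{\max})\,\frac{F(S)}{F^*}. \tag{2}$$
This follows from $s\le-\ln(1-s)\le s/(1-s)$ and the concavity of $1-e^{-s}$.

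### C. Re-ranking

Let $D\ge2K$ and $\delta=K/D$. At each request, RECAP does the following.

1. Let $S$ be the $K$ most recent distinct items in the history, or all of them if there are fewer.
2. With probability $1-\delta$, show $S$, newest first.
3. Otherwise draw $v$ uniformly from $\mathcal V$. Show $v$ alone if $|S+v|\le K$, and show nothing if not.

In Step 2, the last item $v$ is clicked with probability $F(S)-F(S-v)$. Under (1), this is its relevance plus the leave-one-out marginal diversity of [1], weighted by the user's true preference $\theta$. All bounds below include the cost of short and empty lists.

## IV. THEORETICAL ANALYSIS

### A. Efficacy Analysis

**Theorem 4.1:** Let $K\ge2$ and $D\ge2K$. For every user and every initial history, RECAP satisfies
$$\lim_{n\to\infty}U_n\ \ge\ \Big(1-\frac{4K\ln(LD)}{D}\Big)F^* .$$

Three features of this bound are worth noting. (1) The benchmark is the exact optimum of each individual user. (2) The relative loss does not depend on the number of topics or on how rarely the user clicks. (3) The loss decays as $\tilde O(1/D)$, faster than the $D^{-1/2}$ error of estimating preferences from $D$ samples.

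*Proof.* While the history has more than $K$ distinct items, only the $K$ most recent can be clicked. After at most $D$ clicks it therefore has at most $K$ distinct items, and this remains true afterwards. We may assume that it holds from the start. Put
$$\lambda_v=\frac{\delta F(v)}L,\qquad G(A)=(1-\delta)F(A)+\sum_{v\in A}\lambda_v . \tag{3}$$
The function $G$ is monotone and submodular, and $(1-\delta)F\le G\le F$.

Replace each entry of the history that repeats a newer entry by a star $*$. The result lies in $\mathcal X_D$, where $\mathcal X_d$ is the set of words of length $d$ that begin with an item and consist of stars and at most $K$ items, all distinct and with $F(v)>0$. Let $S(x)$ be the set of items in a word $x$, and $x_{<a}$ the set of those before position $a$. In state $x$, item $v$ is clicked with probability
$$r(x,v)=\begin{cases}G(v\mid x_{<a})&\text{if }x_a=v,\\ \lambda_v&\text{if }v\notin S(x)\text{ and }|S(x)|<K,\\ 0&\text{otherwise.}\end{cases}$$
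The expected utility in state $x$ is $r(x)=\sum_vr(x,v)\ge G(S(x))$.

A click on $v$ acts in two steps. First, the occurrence of $v$, if any, becomes a star and $v$ is prepended, giving a word in $\mathcal X_{D+1}$. Second, the last symbol is dropped. We denote the result by $x^v$.

**Lemma 4.2 (product form):** Define
$$w(x)=\prod_{v\in S(x)}\lambda_v\prod_{a:\,x_a=*}G(x_{<a}),\qquad Z_d=\sum_{x\in\mathcal X_d}w(x).$$
The unique stationary law on $\mathcal X_D$ is $\pi=w/Z_D$, and $\lim_n U_n=Z_{D+1}/Z_D$.

*Proof of the lemma.* A word $x\in\mathcal X_D$ can be extended on the right by a star or, if $|S(x)|<K$, by a new item. Hence
$$\sum_{s:\ xs\in\mathcal X_{D+1}}w(xs)=w(x)\,r(x). \tag{4}$$

Now fix $y=v\tilde x\in\mathcal X_{D+1}$. We sum $w(x)r(x,v)$ over the words $x$ that the first step sends to $y$. These are $\tilde x$ itself and the words obtained from $\tilde x$ by replacing one star with $v$. Words that begin with a star may be included, since $G(\emptyset)=0$ gives them weight zero.

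Let $a_1<\dots<a_p$ be the star positions of $\tilde x$. Put $g_i=G(\tilde x_{<a_i})$, $g_i'=G(\tilde x_{<a_i}+v)$ and $\Lambda=\prod_{u\in S(y)}\lambda_u$. The sum telescopes:
$$\Lambda\Big[\prod_{i}g_i+\sum_{i}\Big(\prod_{j<i}g_j\Big)(g_i'-g_i)\Big(\prod_{j>i}g_j'\Big)\Big]=\Lambda\prod_ig_i'=w(y). \tag{5}$$
By (5), the weight that clicks carry into a state $x$ is $\sum_sw(xs)$. By (4), this equals the weight that they carry out. Thus $\pi$ is stationary.

Fix an item $z$ with $F(z)>0$. From any state, $D$ clicks on the first item leave a single distinct item. Since $K\ge2$, they can be followed by $D$ clicks on $z$. The word $z{*}\cdots{*}$ is therefore reachable from every state, so $\pi$ is unique. Summing (4) over $x$ gives $\lim_nU_n=\mathbb E_\pi r(x)=Z_{D+1}/Z_D$. ∎

It remains to show that $\pi$ concentrates on good sets. Remove from an optimal set all items with $F(v)<F^*/D$, and call the remainder $O$. Subadditivity gives $F(O)\ge(1-\delta)F^*$, so
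$$(1-2\delta)F^*\le g:=G(O)\le F^*.$$
Every $v\in O$ has $\lambda_v\ge Kg/(LD^2)$. The word that lists $O$ and continues with stars shows that
$$Z_D\ge\big(K/(LD^2)\big)^Kg^D .$$

In a word with $G(S(x))\le\xi$, each star contributes a factor at most $\xi$. Each item contributes $\lambda_v\le\delta\xi/((1-\delta)L)\le2\delta\xi/L$. The total weight of these words is therefore at most $((1+2\delta)\xi)^D\le e^{2K}\xi^D$.

Let $X=D\ln\big(g/G(S(x))\big)$ and $B=2K+K\ln(LD^2/K)$. The last two bounds give $\pi(X\ge s)\le e^{B-s}$, so $\mathbb E_\pi X\le B+1$. Consequently,
$$\lim_nU_n\ge g\,\mathbb E_\pi e^{-X/D}\ge g\,e^{-(B+1)/D}\ge\Big(1-\frac{2K+B+1}{D}\Big)F^*.$$
Since $K\ln K\ge1$ and $LD\ge8$, we have $2K+B+1\le K(4+\ln(LD^2))\le4K\ln(LD)$. ∎

### B. Necessary History Length

The next bound applies to every architecture, including policies that deliberately encode information in the history.

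**Theorem 4.3:** Let $K\ge2$, $D\ge K$ and $L\ge256K$. For every history policy, even one that depends on $t$, and every $n$, there are an additive user and an initial history with
$$U_n\le\Big(1-\frac{(K-1)\ln(L/K)}{256\,D\ln(LD)}\Big)F^*.$$
For policies that do not depend on $t$, the same holds for $\lim_nU_n$.

Together with Theorem 4.1, this shows that the optimal worst-case long-run loss is $\tilde\Theta(K/D)$, where the tilde hides logarithms of $L$ and $D$. If also $L\ge\max(D,K^2)$, the loss is at least $(K-1)/(1024D)$.

*Proof.* Put $k=K-1$, $\kappa=L/K$, $\beta=\ln\kappa/(4\ln(LD))$ and $s=\beta/(8D)$. Fix an item $z$, and draw a uniformly random set $W$ of $k$ other items. Let $F$ be additive, with value $1/2$ on $z$, value $s$ on each item of $W$, and zero elsewhere. Then $F^*=1/2+ks\le1$. The initial history consists of $D$ copies of $z$.

Let $N_t$ count the entries other than $z$ in the history at request $t$. Call a history *sparse* if it has at most $\beta k$ such entries.

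*Sparse histories cannot identify $W$.* There are at most $(LD)^{\beta k}=\kappa^{k/4}$ sparse histories. Fix the policy's randomness at request $t$, which is independent of $W$, so that each history determines a list. A fixed list containing $z$ has at most $k$ other items. It contains more than $k/2$ items of $W$ with probability at most $2^k\kappa^{-k/2}$, because $k/(L-1)\le1/\kappa$. A union bound gives
$$\Pr\big(N_t\le\beta k,\ z\in S_t,\ |S_t\cap W|>k/2\big)\le2^k\kappa^{-k/4}\le\tfrac12 .$$

*Showing $z$ keeps the history sparse.* An entry is present for at most $D$ later clicks. The expected number of clicks on $W$ is at most $nks$, and $z$ is clicked with probability $1/2$ whenever it is shown. Hence
$$\tfrac12\sum_{t\le n}\mathbb E\big[N_t\mathbf 1(z\in S_t)\big]\le Dnks .$$
The average over $t$ of $\Pr(N_t>\beta k,\ z\in S_t)$ is thus at most $2Ds/\beta=1/4$.

With average probability at least $1/4$, the list therefore omits $z$ or at least half of $W$. In either case it loses at least $ks/2$. The mean loss over $W$ is at least $ks/8\ge(ks/8)F^*$, which is the stated bound. There are finitely many sets $W$, so the bound on the mean also passes to the limit. ∎

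Short histories suffice only because of the feedback loop.

**Proposition 4.4:** Suppose the $D$ clicks are instead logged from lists drawn independently from a fixed distribution that does not depend on the user. For every rule that maps these clicks to a list $S$, some additive user has $\mathbb EF(S)\le3\sqrt{KD/L}\;F^*$.

*Proof.* We may assume $\rho=\sqrt{KD/L}<1$. Give value $1/K$ to the items of a uniformly random $K$-set $W$, and $\rho/K$ to the others, so that $F^*=1$. Let $e(v)$ be the share of logged impressions given to $v$.

The clicks are independent, with law proportional to $e(v)F(v)$. This law is within $e(W)/\rho$ of $e$ in total variation. The history can therefore be coupled with a sample independent of $W$, with failure probability at most $DK/(\rho L)=\rho$. On that sample, any rule has expected utility at most $\rho+K/L\le2\rho$. ∎

The order of clicks across topics also matters. Suppose a policy sees only the last $D$ clicks *within each topic*, the summary used in [1], and each topic has one item. Once every item has been clicked $D$ times, this summary never changes and is the same for all users. On the users above, with any $\rho\in(0,1)$, the mean utility is then at most $\rho+K/L$.

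### C. Efficiency Analysis

RECAP takes $O(D)$ time per request. We now bound the number of requests needed for a good average utility. For overlapping topics, no polynomial-time policy can exceed $1-1/e$ by a constant within polynomially many requests unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is because clicks can be simulated from an instance of maximum coverage, which is NP-hard to approximate beyond that ratio [19].

**Theorem 4.5:** Let $1/K\le\varepsilon\le1/8$. Suppose every item has $F(v)=0$ or $F(v)\ge F^*/Q$, and put $M=LDQ$. Suppose also that
$$D\ge\frac{60K\ln M}{\varepsilon},\qquad n\ge\frac{M^{18}\,e^{2D/(\varepsilon K)}}{F^*}.$$
From every initial history with at most $K$ distinct items, RECAP has $U_n\ge(\tfrac12-4\varepsilon)F^*$. If $F$ is categorical, then $U_n\ge(1-5\varepsilon)F^*$.

The smallest admissible $D$ is $O(K\ln(LQ)/\varepsilon)$. For this $D$, the required $n$ is $(LQ)^{O(1/\varepsilon^2)}/F^*$. The exponent is large, but it does not depend on $K$ or on the number of topics.

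*Proof.* We use the principle of [15] that a Markov chain becomes locally stationary long before it mixes, together with a path argument in the style of [16]. Let $\mu_t$ be the law of the word at request $t$, let $\mu=\frac1n\sum_{t\le n}\mu_t$, and let $p=\mu/\pi$.

Every factor of $w(x)$ lies in $[F^*/M,F^*]$. For $F(v)>0$, we have $r(x,v)\ge\lambda_v\ge F^*/M$ whenever $|S(x)+v|\le K$. The hypotheses also give $M\ge\max(256,8D)$ and $\delta\le\varepsilon$.

**Lemma 4.6:** We have
$$\sum_{x,v}\pi(x)\,r(x,v)\Big(\sqrt{p(x)}-\sqrt{p(x^v)}\Big)^2\le\frac{M^2}{n}.$$

*Proof of the lemma.* Let $P$ be the transition matrix, $q=\mu P/\pi$ and $H=\mathrm{KL}(\,\cdot\,\|\pi)$. Since $\pi$ is stationary,
$$J(x,y)=\pi(x)P(x,y)p(x),\qquad J'(x,y)=\pi(x)P(x,y)q(y)$$
are probability distributions, and $\mathrm{KL}(J\|J')=H(\mu)-H(\mu P)$. Both are linear in $\mu$, so joint convexity gives
$$\mathrm{KL}(J\|J')\le\frac1n\sum_{t\le n}\big(H(\mu_t)-H(\mu_{t+1})\big)\le\frac{H(\mu_1)}n\le\frac{2D\ln M}{n}.$$
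The last step uses $\min\pi\ge((L+1)M)^{-D}\ge M^{-2D}$.

Next, $\sum(\sqrt J-\sqrt{J'})^2\le\mathrm{KL}(J\|J')$, and
$$\sum_y\pi(y)\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le\|\mu-\mu P\|_1\le2/n .$$
By $(a+b)^2\le2a^2+2b^2$ and stationarity, the sum in the lemma is at most $(4D\ln M+4)/n\le M^2/n$. ∎

Let $G^*=\max_{|S|\le K}G(S)$. Put $\gamma=1-3\varepsilon$ in the categorical case and $\gamma=\frac12-2\varepsilon$ otherwise. Call $x$ *poor* if $G(S(x))<\gamma G^*$. We pad $S(x)$ to a $K$-set $\bar S$ with dummy items, which have zero value and no topic.

The next lemma finds one swap that improves the factors of all stars at once. It builds on the classical exchange arguments for submodular functions [17] and valuated matroids [18].

**Lemma 4.7:** For every poor $x$, there are $b,z\in S(x)$ (possibly equal), $u\in\bar S\setminus\{b,z\}$, and $o\notin S(x)$ with $F(o)>0$, such that the sets $A_a=x_{<a}\cup\{b,z\}$ satisfy
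$$G(A_a-u+o)\ge(1+\varepsilon/K)\,G(A_a)\quad\text{for every star position }a, \tag{6}$$
$$\prod_{a:\,x_a=*}\frac{G(A_a-u)}{G(A_a)}\ge e^{-2D/(\varepsilon K)}. \tag{7}$$

*Proof of the lemma.* Write $S=S(x)$. Let $b\in S$ maximize $G(b)$, and put $B_a=x_{<a}+b$. For $u\in\bar S-b$, define
$$s_{u,a}=1-\frac{G(B_a-u)}{G(B_a)},\qquad \ell(u)=-\sum_{a:\,x_a=*}\ln(1-s_{u,a}).$$
Since $G(u)\le G(b)\le G(B_a-u)$, we have $s_{u,a}\le1/2$. Submodularity gives $\sum_us_{u,a}\le1$. Hence $\sum_u\ell(u)\le2D$.

Let $T$ consist of $b$ and all $u$ with $\ell(u)>2D/(\varepsilon K)$. Then $|T|\le\varepsilon K+1\le2\varepsilon K$. Adding an item $z\ne u$ to $B_a$ cannot decrease $G(B_a-u)/G(B_a)$. So (7) holds for every $u\notin T$ and $z\ne u$. As $G(A_a)\le G^*$, it suffices for (6) to find a swap that gains at least $\varepsilon G^*/K$ on each $A_a$.

*General case.* Take $z=b$. Let $\phi_u$ be the marginal gain in $G$ of $u$ over the items before it in $x$, with $\phi_u=0$ for dummies. These gains sum to $G(S)$, so some $u\in\bar S\setminus T$ has
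$$\phi_u\le\frac{G(S)}{(1-2\varepsilon)K}\le\frac{G^*}{2K}.$$
Some item $o$ of a $G$-optimal set has $G(o\mid S)\ge(G^*-G(S))/K\ge(\frac12+2\varepsilon)G^*/K$. If $A_a$ contains $u$, it contains every item before $u$. Submodularity therefore gives
$$G(A_a-u+o)-G(A_a)\ge G(o\mid S)-\phi_u\ge2\varepsilon G^*/K .$$

*Categorical case.* Here $G$ is categorical too. By submodularity, a $G$-optimal $K$-set has a subset of size $K-|T|$ with value at least $(1-2\varepsilon)G^*$. Add $T$ to this subset and pad it with new dummies to a $K$-set $O$. Match $\bar S\setminus O$ with $O\setminus\bar S$ so that each topic occurring on both sides contains a matched pair. We claim that
$$\sum_{(u,o)\text{ matched}}\big[G(S-u+o)-G(S)\big]\ge G(O)-G(S)>\varepsilon G^* . \tag{8}$$
The relevance terms on the two sides of the first inequality agree. For the topic terms, there are three cases to check.

- A topic covered only by $O$ is gained by at least one swap and lost by none.
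- A topic covered only by $S$ is lost by at most one swap.
- A topic covered by both is never lost. If its only item in $S$ is swapped out, then the topic occurs on both sides, and that item is matched within the topic.

This proves (8), so some pair $(u,o)$ gains more than $\varepsilon G^*/K$ on $S$. We have $u\notin T$ because $T\subseteq O$, and the positive gain forces $F(o)>0$.

Let $z$ be another item of $S$ in the topic of $u$ if one exists, and let $z=b$ otherwise. Removing $u$ then costs no more on $A_a$ than on $S$. Adding $o$ gains at least as much on $A_a-u$ as on $S-u$. This proves (6). ∎

We now connect each poor $x$ to a much heavier word. Let $x'=(x^b)^z$. Let $x^-$ be $x'$ with $u$ replaced by a star, and let $y=(x^-)^o$. The path is
$$x\ \to\ x^b\ \to\ x'\ \to\ (x')^u=(x^-)^u\ \leftarrow\ x^-\ \to\ y .$$
If $u$ does not occur in $x'$, then $x^-=x'$ and the two clicks on $u$ are omitted. Every click on the path is possible, because all item sets before the last click lie in $S(x)$, and $|S(x^-)|<K$.

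*Weights on the path.* Each word on the path arises from $x$ by prepending at most three symbols, dropping as many from the end, and turning at most three items into stars. All but at most six of its factors thus correspond to an unchanged item or an original star of $x$. The exceptional factors change the weight by a factor of at most $M^6$.

The factor of an original star $a$ is at least $G(x_{<a})$ in $x^b$, $x'$ and $(x')^u$. It equals $G(A_a-u)$ in $x^-$ and $G(A_a-u+o)$ in $y$. By (7), every click $(\hat x,v)$ on the path satisfies
$$\pi(\hat x)\,r(\hat x,v)\ge M^{-7}e^{-2D/(\varepsilon K)}F^*\,\pi(x). \tag{9}$$
At least $D-K-3\ge D/2$ original stars remain in $y$, so (6) gives
$$\pi(y)\ge M^{-6}e^{\varepsilon D/(4K)}\pi(x)\ge M^9\pi(x). \tag{10}$$

*Summing over paths.* The path has at most five clicks. By the Cauchy–Schwarz inequality,
$$\mu(x)=\pi(x)p(x)\le6\,\pi(x)\Big[p(y)+\sum_{(\hat x,v)\text{ on the path}}\big(\sqrt{p(\hat x)}-\sqrt{p(\hat x^v)}\big)^2\Big].$$
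No nonzero term is repeated within a path. The word $x$ can be recovered from any word on its path by choosing one of four shifts and rewriting at most six positions. Each word therefore lies on at most $4(D(L+1))^6\le M^7$ paths. Summing over poor $x$ and applying (9), (10) and Lemma 4.6 gives
$$\mu(\text{poor})\le6M^7\Big[M^{-9}+\frac{M^7e^{2D/(\varepsilon K)}}{F^*}\cdot\frac{M^2}{n}\Big]\le\frac{12}{M^2}\le\varepsilon .$$
Finally, $G^*\ge(1-\delta)F^*\ge(1-\varepsilon)F^*$, and so
$$U_n=\mathbb E_\mu r(x)\ge(1-\varepsilon)\gamma G^*\ge(\gamma-2\varepsilon)F^*. \qquad\blacksquare$$

## V. CONCLUSIONS

A history produced by the re-ranker's own lists can store a near-optimal diverse list and keep testing it against alternatives. In the single-click submodular model, displaying that history newest first gives an exactly solvable process with long-run loss $\tilde O(K/D)$ for every user. For $L\ge256K$, no history policy does better by more than logarithmic factors.

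The analysis assumes a fixed pool, fixed preferences and repeatable clicks, so it fits sources, creators or songs better than items consumed once. Multiple clicks and position-dependent termination are handled only through subsampling and Eq. (2). It remains open to remove that loss, to close the logarithmic gap, and to reach $1-1/e$ for overlapping topics in polynomially many requests with an equally short history.
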